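# The Price of Adaptive Tree Pruning under Covariate Shift: $\log n$, $\sqrt{\log n}$, or $\log\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, the pruned classification trees of Galbraith and Kpotufe attain the minimax rate with the source sample size $n$ replaced by $n/\log n$. We determine how much of this logarithm can be removed when target data are scarce. The answer depends on the gap $\gamma-\rho$ between the *aggregate transfer exponent* and the *transfer exponent*, although the minimax rate does not involve $\rho$. Whenever the aggregate exponent is the sharper of the two descriptions, the exact price of unknown smoothness is $\log n$, $\sqrt{\log n}$ or $\log\log n$, according as the gap is below, at, or above half of an effective dimension. The lower bounds hold for all learners, and one pruning rule with no tuning parameters attains all three. When the gap is positive, unlabeled target points remove the price altogether, and we find the exact exponent of the number needed.

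## 1 Introduction

Pruning a classification tree amounts to deciding how smooth the regression function is. With enough data from the target distribution $Q$, this can be decided on a hold-out set. Under covariate shift, nearly all of the data may come from a source $P$, and the learner must prune without knowing where it will be tested.

Galbraith and Kpotufe [7] describe the shift by an *aggregate transfer exponent* $\gamma$, which controls the sum of the mass ratios $Q_X/P_X$ over a grid. It refines the *transfer exponent* $\rho$ of Kpotufe and Martinet [12], which controls the largest ratio. For smoothness $\alpha$ and noise exponent $\beta$, they show that $n_P$ source points give the minimax rate $n_P^{-\theta}$, where $\theta=\alpha(1+\beta)/(2\alpha+\alpha\beta+\gamma)$. Their adaptive rule, based on intersecting confidence intervals (ICI), attains $(\log n_P/n_P)^{\theta}$. They note that logarithms are typical of adaptive rates, but do not prove that this one is needed.

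We show that the best adaptive rate is $(\lambda(n_P)/n_P)^\theta$, where, with $\bar D=\min(D,\gamma+\alpha\beta)$ and $D$ the ambient dimension,

$$
\lambda(n)=\begin{cases}\log n,&\gamma-\rho<\bar D/2,\\ \sqrt{\log n},&\gamma-\rho=\bar D/2,\\ \log\log n,&\gamma-\rho>\bar D/2.\end{cases}\tag{1}
$$

This holds for small target samples throughout the range $\rho\le\gamma<\rho+d$, where $d$ is the dimension of the target. That is the range in which the rates of [7] improve on those of [12]. In particular, their logarithm cannot be removed on their full class. It is exponentially too large once the shift is spread over more than half of the dimensions.

### 1.1 Background and Related Work

The closest works are [7] and [12]. Both give adaptive upper bounds with logarithmic losses, and lower bounds for known parameters. Logarithmic losses also appear in the adaptive classifiers of [15] and in recent results on regression under covariate shift [17, 18, 19]. Lower bounds for adaptation in transfer learning are known for other problems, such as selecting a hypothesis class [9] and combining biased sources [5]. We know of no earlier result giving the threshold in (1) or its last two regimes.

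A logarithmic price is classical for estimation at a single point [13, 3], and our lower bound for $\gamma=\rho$ is a version of that argument. The other cases borrow three ideas:

- the square-root sparsity threshold in signal detection [10, 6];
- moment-matching priors and unbiased estimates of high moments, from functional estimation [14, 4] and tolerant testing [11];
- second-moment calculations for signals hidden along a tree [2].

Our upper bound starts from the ICI rule [8, 7]. Lowering a universal threshold on the basis of global evidence is familiar from sparse estimation [1]. An iterated logarithm also arises in adaptive testing [16], where it counts the scales examined. Here it comes from the number of moments that can be estimated.

### 1.2 Paper Outline

Section 2 defines the classes of distributions. Section 3 gives the lower bound and the pruning rule, and combines them in our main result, Theorem 3. Section 4 contains the analysis. Auxiliary lemmas are proved in Appendix A.

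## 2 Problem Setup and Notation.

Let $\mathcal X=[0,1]^D$, and let $B(x,r)$ be the open $\ell_\infty$ ball in $\mathcal X$. We observe independent samples of sizes $n_P$ and $n_Q\ge0$ from distributions $P$ and $Q$ on $\mathcal X\times\{0,1\}$. They share the regression function $\eta(x)=\mathbb P(Y=1\mid X=x)$. Write $\mathcal X_Q$ for the support of $Q_X$, $M(x)=|\eta(x)-\frac12|$ for the margin, and $f^*=\mathbb 1\{\eta\ge\frac12\}$. The **excess risk** of a classifier $f$ is

$$\mathcal E(f)=2\int M(x)\,\mathbb 1\{f(x)\ne f^*(x)\}\,Q_X(dx).$$

Learners may be randomized. Constants $c,C>0$ do not depend on the sample sizes, and may change from line to line.

### 2.1 Assumptions on the Regression Function.

**Definition 1.** For $\alpha\in(0,1)$ and $L>0$, $\eta$ is $(L,\alpha)$-**Hölder** if $|\eta(x)-\eta(x')|\le L\|x-x'\|_\infty^\alpha$ on $\mathcal X$. For $\beta\geq 0$, the **noise condition** holds if $Q_X(M\le v)\le C_\beta v^\beta$ for all $v>0$.

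### 2.2 Relating the Source to the Target.

An **$r$-grid** is a family of sets $E\subset\mathcal X$ whose traces partition $\mathcal X_Q$, such that each satisfies $B(x_E,r)\subset E\subset B(x_E,2r)$ for some $x_E\in\mathcal X_Q$.

**Definition 2** ([7, 12]). Each condition below is required for all $0<r\le1$.

- $\mathcal X_Q$ has **metric dimension** $d$ if it is covered by at most $C_dr^{-d}$ balls of radius $r$ centred in it.
- $\rho$ is a **transfer exponent** if $Q_X(B(x,r))\le C_\rho r^{-\rho}P_X(B(x,r))$ for all $x\in\mathcal X_Q$.
- $\gamma$ is an **aggregate transfer exponent** if $\sum_EQ_X(E)/P_X(E)\le C_\gamma r^{-\gamma}$ for every $r$-grid.

**Definition 3.** Fix $0<d\le D$, $0<\rho\le\gamma<\infty$, $\beta$, and all the constants. Let $\mathcal T_\alpha$ be the class of pairs $(P,Q)$ satisfying Definitions 1 and 2, and let

$$\mathcal R_\alpha(\hat f)=\sup_{(P,Q)\in\mathcal T_\alpha}\mathbb E\,\mathcal E(\hat f).$$

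The classes $\mathcal T_\alpha$ shrink as $\alpha$ grows. Dropping the transfer exponent gives the class of [7]. We use $\bar D$ and $\lambda(\cdot)$ from (1), and write

$$\kappa=\gamma-\rho,\qquad \tau=2\alpha+\alpha\beta+\gamma,\qquad\theta(\alpha)=\alpha(1+\beta)/\tau .$$

The gap $\kappa$ can be read as the dimension of the region where the shift is most severe; compare [7, Example 2].

## 3 Overview of Results.

### 3.1 Lower Bounds.

Our first result is a trade-off between two nearby levels of smoothness.

**Theorem 1 (Lower Bound).** *Suppose that $\kappa<d$, and that $C_\beta,C_d,C_\rho,C_\gamma$ exceed a constant depending only on $D,L,\beta,\gamma$. For every $\alpha\in(0,1)$ and $\xi>0$ there is $c>0$ such that the following holds for all large $n_P$. If*

$$n_Q\le(n_P/\log n_P)^{\alpha\beta/\tau}\tag{2}$$

*and $1\le\mu\le c\lambda(n_P)$, then every learner satisfies*

$$\mathcal R_\alpha(\hat f)+e^{\mu}\,\mathcal R_{\alpha'}(\hat f)\ \ge\ c\left(\frac{\mu}{n_P}\right)^{\theta(\alpha)},\qquad\text{where }\alpha'=\alpha+\frac{\xi\mu}{\log n_P}.$$

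Condition (2) always allows $n_Q=0$. The proof uses a single source marginal, so the bound also applies to learners that know $P_X$.

### 3.2 Adaptive Rates.

Our rule first computes, at each level of the tree, a lower confidence bound on the oscillation of $\eta$. It then prunes with confidence intervals that are narrower when this bound is larger.

Take three disjoint source subsamples I, II, III, each of size $n=\lfloor n_P/3\rfloor$, and let $\ell=\log n$. The **levels** are $r=2^{-j}$ for $0\le j\le\ell^2$. The **cells** at level $r$ are the cubes $r(i+[0,1)^D)$, $i\in\mathbb Z^D$, and $A_r(x)$ is the one containing $x$. The **envelope** $\tilde A$ is the union of $A$ and its $3^D-1$ neighbours. Envelopes are nested along each branch.

Give each point $X_i$ of samples I and II an independent uniform $V_i\in\{-1,0,1\}^D$. At level $r$, the point is **attached** to the cell containing $X_i+rV_i$. Let $\phi(z)=\max(-1,\min(1,z/16))$.

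**Definition 4.** A **test** $(r,s,N,k,h)$ consists of:

- levels $r\le s$;
- a power of two $N\le n$ and an even integer $2\le k\le\ell$, such that $b=\lfloor N/(8\cdot9^Dk)\rfloor\ge1$;
- a number $h$ that is either $0$ or a power of two at most $\min(n,n_Q)$.

It is run as follows, with points always taken in order of their indices.

1. A level-$r$ cell is *active* if the number of sample-I points attached to it lies in $[3^{-D}N/2,\ 4\cdot3^{-D}N]$. If $h>0$, it must also contain one of the first $h$ target points.
2. Each level-$s$ cell visits its active descendants in lexicographic order. It gives each of them $kb$ unused sample-II points attached to itself, as long as enough remain. The recipients are *served*. Let $m$ be their number.
3. Each served cell $A$ forms $k$ disjoint blocks of $b$ of its attached sample-I points, and $k$ disjoint blocks of $b$ received points. Let $Z_{A,j}$ be $b^{-1/2}$ times the difference between the label sums of the two $j$-th blocks.
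4. The test returns $b^{-1/2}\big((W-\Delta)_+/m\big)^{1/k}$, or $0$ if $m=0$, where
$$W=\sum_{A\text{ served}}\ \prod_{j=1}^k\phi(Z_{A,j}),\qquad\Delta=3\ell\,(2^k+16^{-k}\sqrt m).$$

For $N\ge2$ and $\omega\ge0$, define

$$\Lambda(N,\omega)=2\ell\,\min\left\{1,\ \frac{\log_+\big(1/(\omega\sqrt N)\big)}{\log N}\right\},$$

where $\log_+=\max(\log,0)$ and $\Lambda(N,0)=2\ell$. This function is non-increasing in both arguments.

> **Algorithm 1: Calibrated Depth Selection.**
>
> *Calibration.* For each level $s$, let $\hat\omega_s$ be the largest value returned by a test with second index $s$. Set $\hat\omega_2=1$.
>
> *Prediction at $x$.* Let $N_s$ be the number of sample-III points in $\tilde A_s(x)$, and let $U_s$ be the sum of $Y_i-\frac12$ over these points. Find the smallest level $s$ with
> $$N_s\ge2\qquad\text{and}\qquad U_s^2>N_s\,\Lambda(N_s,\hat\omega_{2s}).$$
> Return $\hat f(x)=\mathbb 1\{U_s>0\}$. If there is no such level, return $1$.

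The rule uses no parameter of the class and no target labels.

**Theorem 2 (Adaptive Rates).** *For all large $n_P$, Algorithm 1 satisfies the following.*

*(i) For every $n_Q\ge0$,*
$$\mathcal R_\alpha(\hat f)\le C\big(\lambda(n_P)/n_P\big)^{\theta(\alpha)}.$$
*This holds uniformly over compact sets of $\alpha$ on which the same case of (1) applies.*

*(ii) If $\kappa>0$ and $n_Q\ge n_P^{\zeta}$ for a fixed $\zeta>\alpha\beta/\tau$, then $\mathcal R_\alpha(\hat f)\le Cn_P^{-\theta(\alpha)}$.*

### 3.3 Remarks on Algorithm 1.

**Algorithmic Intuition.** The following heuristic explains (1); it is not used in the proofs. At the critical level $r$, the source can populate about $r^{-\bar D}$ cells, and the target can hide in $r^{-\kappa}$ of them. Measure signals in units of the noise in one cell.

A threshold of order $\sqrt\lambda$ produces false stops at a rate exponentially small in $\lambda$. These are affordable only if $\eta$ really oscillates by about $e^{-\lambda}$. The learner must therefore distinguish oscillations of size $e^{-\lambda}$ everywhere from rare bumps of size $\sqrt\lambda$.

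The former can imitate the first $k\approx\log n/\lambda$ moments of the latter. The next moment can be estimated with signal-to-noise ratio about

$$r^{\bar D/2-\kappa}\,(\lambda^k/k!)^{1/2}.$$

Requiring this ratio to exceed one gives the three cases of (1). The statistic $W$ is a bounded version of this moment estimate.

**Computation.** There are $O(\ell^7)$ tests, and each involves only occupied cells. For fixed $D$, training takes time linear in $n$ up to logarithmic factors. The numerical constants were chosen to simplify the analysis.

### 3.4 Main Result: The Price of Adaptation

**Theorem 3.** *Assume the conditions on $\kappa$ and on the constants in Theorem 1. Let $I\subset(0,1)$ be a compact interval of positive length on which the same case of (1) applies. Suppose that (2) holds for all $\alpha\in I$. As $n_P\to\infty$:*

*(a) For each $\alpha\in I$, $\ \inf_{\hat f}\mathcal R_\alpha(\hat f)\asymp n_P^{-\theta(\alpha)}$.*

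*(b) The optimal adaptive rate is given by*
$$\inf_{\hat f}\ \sup_{\alpha\in I}\ \frac{\mathcal R_\alpha(\hat f)}{(\lambda(n_P)/n_P)^{\theta(\alpha)}}\asymp1,$$
*and Algorithm 1 attains it.*

*(c) For any sequence of learners, the ratio in (b) has a positive upper limit at a dense set of fixed $\alpha\in I$.*

**Remark 1.** Taking $\rho=\gamma$ gives a subclass of the class of [7] on which $\lambda(n)=\log n$. Their adaptive rate is therefore optimal under (2). By part (c), this remains so even if constants may depend arbitrarily on $\alpha$.

**Remark 2.** Figure 1 of [7] shows two shifts with $D=d=2$, with exponents $(\rho,\gamma)=(3,3)$ and $(3,4)$. The corresponding classes have prices $\log n$ and $\sqrt{\log n}$. The class with $D=d=3$ and $(\rho,\gamma)=(3,5)$ has price $\log\log n$.

**Remark 3.** For $\kappa>0$, Theorem 2(ii) shows that the exponent in (2) cannot be increased. We do not resolve the subpolynomial window between the two conditions on $n_Q$. Our lower bound makes no claim for $\kappa\ge d$.

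## 4 Analysis Details.

### 4.1 Lower Bounds.

We use two lemmas. The first hides a rare large signal behind small fluctuations.

**Lemma 4.** *Let $k\ge0$ be an integer, and let $0<\epsilon\le\frac14$ and $q>0$ satisfy $q(2e/\epsilon)^k\le\frac12$. There are probability measures $\pi_0$ on $[0,\epsilon]$ and $\pi_1$ on $[0,\epsilon]\cup\{1\}$, with $\pi_1\{1\}=q$, that have the following property.*

*Let $0<t\le\frac14$ and $32Nt^2\le\mu$. Let $p_u$ be the mass function of $N$ independent labels of mean $\frac12+t(1-2u)$, and let $p_\pi=\int p_u\,\pi(du)$. Then*

$$\sum\frac{p_1^2}{p_{\pi_0}}\le2e^\mu,\qquad\sum\frac{p_{\pi_1}^2}{p_{\pi_0}}\le1+2q^2\chi,\qquad\text{where }\chi=\sum_{j>k}\frac{\mu^j}{j!}.$$

The second lemma hides a set of prescribed dimension. For $\sigma\in(0,1]$, grow a random subtree of the binary tree from the root. A retained node at depth $i$ keeps both children if $\lfloor\sigma(i+1)\rfloor>\lfloor\sigma i\rfloor$. Otherwise it keeps one child, chosen uniformly and independently. Let $T$ be the set of retained nodes at depth $G$, so that $|T|=2^{\lfloor\sigma G\rfloor}$.

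**Lemma 5.** *Let $T,T'$ be independent copies, each conditioned to contain the same given node. If $\delta\geq0$ and*
$$\delta\max\{1,2^{(2\sigma-1)G}\}\le\frac1{8(G+1)},$$
*then $\mathbb E\,e^{\delta|T\cap T'|}\le e$.*

**Proof (Theorem 1).** In this proof $n=n_P$. Take $c\le1$ small enough that $\alpha'<1$. The constants $c_1,\dots,c_4$ below do not depend on $c$. Let $r=2^{-J}$ be the largest number of this form with $r^\tau\le\mu/n$. Set

$$c_1=\min(L,1)/8,\qquad t=c_1r^\alpha,\qquad\epsilon=r^{\alpha'-\alpha}/4.$$

*Step 1: the source.* Let $H_j=\lfloor\bar Dj\rfloor$ and $H=H_J$. Generation $0$ is the cube $[0,\frac12]^D$. To form generation $j$, split each cube of generation $j-1$ into $2^D$ equal closed cubes, and keep a fixed choice of $2^{H_j-H_{j-1}}$ of them.

Identify the generation-$j$ cubes with the nodes at depth $H_j$ of the binary tree. The centres of the $2^H$ generation-$J$ cubes are called *sites*.

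Give each site $P_X$-mass $c_2r^{\alpha\beta+\gamma}$. If $\gamma>\bar D$, in which case $\bar D=D$, also put mass $c_2r^{\alpha\beta}2^{-j\gamma}$ at a corner of each generation-$j$ cube, for $0\le j\le J$. For small $c_2=c_2(D,\gamma)\le1$, the total is at most $\frac12$. Put the remaining mass at $x_*=(1,\dots,1)$.

Every generation-$j$ cube has mass at least $\frac12c_2r^{\alpha\beta}2^{-j\gamma}$. When $\gamma\le\bar D$, this is because it contains at least $\frac122^{\bar D(J-j)}$ sites. Hence, for each site $z$ and $0<s\le1$,

$$P_X(B(z,s))\ge2^{-1-\gamma}c_2\,r^{\alpha\beta}\max(s,r)^\gamma.\tag{3}$$

*Step 2: the targets.* Let $\sigma=\min(d,\bar D)/\bar D$ and $G=\lceil\kappa J/\sigma\rceil$. Since $\kappa<d\le D$ and $\kappa<\gamma$, we have $\kappa<\sigma\bar D$. The sites below a node of depth $G$ form a *group*, of size

$$g=2^{H-G}\ge\tfrac14r^{-(\bar D-\kappa/\sigma)}\ge n^{c_3}.$$

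Let $T$ be any outcome of the random tree. Let $S$ consist of at most one site from each group in $T$. With $w=r^{\alpha\beta}/4$, let $Q_X$ give mass $w/|T|$ to each point of $S$, and the rest to $x_*$.

We check Definition 2. Put $a_j=\lfloor\sigma\min(H_j,G)\rfloor$, so that $\kappa j-2\le a_j\le dj$ for $j\le J$.

- At most $2^{a_j}$ cubes of generation $j$ meet $S$. This gives metric dimension $d$.
- Each such cube has target mass at most $w2^{-a_j}\le r^{\alpha\beta}2^{-\kappa j}$. Thus $Q_X(B(z,s)\cap S)\le10^Dr^{\alpha\beta}\max(s,r)^\kappa$. Any set containing $x_*$ has mass ratio at most $2$. With (3), this gives transfer exponent $\rho$.
- In an $s$-grid, every element not containing $x_*$ contains a ball $B(z,s)$ with $z\in S$. By (3), the ratios sum to at most $2+Cw/(r^{\alpha\beta}s^\gamma)\le Cs^{-\gamma}$.

*Step 3: the priors.* Let $q=1/(4g)$ and $k=\lfloor\log g/\log(2e/\epsilon)\rfloor$, and take $\pi_0,\pi_1$ from Lemma 4. Set $\eta(x_*)=\frac12+2c_1$, set $\eta=\frac12+t$ at the corner atoms, and set

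$$\eta(z)=\tfrac12+t(1-2u_z)\quad\text{at each site }z.$$

Under both priors, first draw $T$.

- *Smooth prior.* Draw all $u_z$ independently from $\pi_0$. Independently, form $S$ by choosing one uniform site from each group in $T$.
- *Rough prior.* Draw the $u_z$ independently, from $\pi_1$ in the groups of $T$ and from $\pi_0$ elsewhere. Put $z$ in $S$ if it is the only site of its group with $u_z=1$.

Each site is at distance at least $r/4$ from every other atom. Between atoms other than $x_*$, values of $\eta$ differ by at most $2t\le Lr^\alpha/4$. Under the smooth prior they differ by at most $2t\epsilon\le Lr^{\alpha'}/4$. The point $x_*$ is at distance at least $\frac12$ from the other atoms, and its value differs from theirs by at most $3c_1\le L/2$.

By McShane's extension and truncation to $[0,1]$, $\eta$ therefore extends to $\mathcal X$ as an $(L,\alpha')$-Hölder function under the smooth prior, and as an $(L,\alpha)$-Hölder function under the rough prior.

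All margins on $S$ are at least $t/2$, and $Q_X(S)\le(t/c_1)^\beta$. So the noise condition holds with constant $(2/c_1)^\beta$. The smooth prior is thus supported on $\mathcal T_{\alpha'}$, and the rough prior on $\mathcal T_\alpha$.

*Step 4: comparing the priors.* By (2), for every pair above, all target points equal $x_*$ with probability at least $1-n_Qw\ge\frac34$. Given this event, the target sample has the same law for all pairs. We may therefore treat it as internal randomness of the learner, at the cost of a factor $\frac34$.

The expected source count at a site is at least a constant times $r^{-2\alpha}$, and there are at most $r^{-D}$ sites. By Chernoff's bound, with probability at least $\frac12$ every site count $N_z$ is at most twice its mean. Condition on such source features. Then

$$32N_zt^2\le64c_1^2c_2nr^\tau\le\mu.$$

Let $\Pi_0$ be the law of the labels under the smooth prior; it is a product over the atoms. Let $\Pi_z$ be their law under the rough prior, given $u_z=1$. Under this conditioning, $T$ is conditioned to contain the group of $z$.

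Expand the squared likelihood ratio using two independent copies $T,T'$. The site $z$ contributes a factor at most $2e^\mu$. Each other site in a group of $T\cap T'$ contributes at most $1+2q^2\chi$, and every remaining site contributes $1$. Hence

$$\mathbb E_{\Pi_0}\left(\frac{d\Pi_z}{d\Pi_0}\right)^2\le2e^\mu\,\mathbb E\,e^{\delta|T\cap T'|},\qquad\delta=2q^2g\chi=\frac{\chi}{8g}.\tag{4}$$

We have $2^{(2\sigma-1)G}\le8g\,r^{\bar D-2\kappa}$ and $G=O(\log n)$. Lemma 5 therefore applies for large $n$ once we show that

$$\chi\cdot\max\{g^{-1},\,r^{\bar D-2\kappa}\}=o(1/\log n).\tag{5}$$

Since $\log(2e/\epsilon)\le C\mu$, we have $k+1\ge c_4\log n/\mu$. Always $\chi\le e^\mu$, and $\chi\le(e\mu/(k+1))^{k+1}$ when $k+1\ge\mu$. For sufficiently small $c$, (5) follows in each case:

- If $\kappa<\bar D/2$, then $\chi\le n^c$, and the maximum in (5) is at most a fixed negative power of $n$.
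- If $\kappa=\bar D/2$, the maximum is $1$. Also $e\mu/(k+1)\le ec^2/c_4\le1/e$ and $k+1\ge\sqrt{\log n}$, so $\chi\le e^{-\sqrt{\log n}}$.
- If $\kappa>\bar D/2$, the maximum is at most $Cn^2$. Also $e\mu/(k+1)\le(\log n)^{-1/2}$ and $k+1\ge(c_4/c)\log n/\log\log n$, so $\chi\le n^{-c_4/(2c)}$.

Thus (4) is at most $6e^\mu$. By Cauchy–Schwarz and $\sqrt x\le\frac14+x$,

$$\Pi_z(\hat f(z)=0)\le\tfrac14+6e^\mu\,\Pi_0(\hat f(z)=0).\tag{6}$$

*Step 5: the risks.* Let $R_0$ and $R_1$ be the conditional Bayes excess risks of $\hat f$ under the smooth and rough priors. Let $\bar p$ be the average of $\Pi_0(\hat f(z)=0)$ over all sites.

Under the smooth prior, every site has Bayes label $1$ and margin at least $t/2$. It belongs to $S$ with probability $|T|2^{-H}$, independently of the labels. So $R_0\ge tw\bar p$.

Under the rough prior, $\mathbb P(u_z=1)=|T|2^{-H}/4$. Given $u_z=1$, the site has Bayes label $0$ and margin $t$, and it belongs to $S$ with probability $(1-q)^{g-1}\ge\frac34$. By (6),

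$$R_1\ge\frac{tw}2\,2^{-H}\sum_z\Big(\tfrac34-\Pi_z(\hat f(z)=0)\Big)\ge\frac{tw}2\Big(\tfrac12-6e^\mu\bar p\Big).$$

Therefore $R_1+3e^\mu R_0\ge tw/4\asymp(\mu/n)^{\theta(\alpha)}$. Removing the two conditionings costs a constant factor. ∎

### 4.2 Adaptive Rates.

Fix $(P,Q)\in\mathcal T_\alpha$, and take $n$ large throughout. For a cell $A$, write

$$\nu_A=nP_X(\tilde A),\qquad\eta_A=P(Y=1\mid X\in\tilde A),$$

and let $A^s$ be its ancestor at level $s$. The two exponents enter only through the next lemma.

**Lemma 6.** *At every level $r$, and for every cell $A$ at that level,*

$$\int\frac{Q_X(dx)}{\nu_{A_r(x)}}\le\frac{4^\gamma C_\gamma r^{-\gamma}}n,\qquad Q_X(A)\le\frac{C_\rho r^{-\rho}\nu_A}n.$$

Calibration does not overstate the oscillation of $\eta$, and it cannot overlook many large oscillations. Let $K=64\cdot3^D$.

**Lemma 7.** *With probability at least $1-1/n$, both of the following hold.*

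*(a) $\hat\omega_s\le L(3s)^\alpha$ at every level $s\le1$.*

*(b) Take any test $(r,s,N,k,h)$ and any $\lambda\ge1$ with $\hat\omega_s\le e^{-\lambda}/\sqrt N$. The number of served cells with $|\eta_A-\eta_{A^s}|>K\sqrt{\lambda/N}$ is at most*

$$me^{-\lambda k}+12\,\ell\,\Gamma\,(8^k+4^{-k}\sqrt m),\qquad\text{where }\Gamma=\max\{1,k/(4\lambda)\}^{k/2}.$$

Now fix a number $\lambda\in[1,\ell]$, used only in the analysis. Let $r$ be the largest level with $r^\tau\le\lambda/n$. Put $t=L(3r)^\alpha$ and $\nu(x)=\nu_{A_r(x)}$. Then $\eta$ varies by at most $t$ on each level-$r$ envelope, and

$$t^{1+\beta}\asymp\Big(\frac\lambda n\Big)^{\theta(\alpha)},\qquad t^{2+\beta}\asymp\frac{\lambda r^{-\gamma}}n,\qquad\frac{\ell}{\log(1/t)}\to\frac\tau\alpha>2+\beta.\tag{7}$$

**Lemma 8.** *Condition on a calibration satisfying Lemma 7(a). Let $x$ have $M=M(x)>4t$ and $\nu=\nu(x)\ge4$. Suppose that some level $s_1\ge r$ satisfies*

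$$|\eta_{A_s(x)}-\eta(x)|\le M/2\ \text{ for }r\le s\le s_1,\qquad\nu M^2>32\,\Lambda(\nu/2,\hat\omega_{2s_1}).$$

*Then*
$$\mathbb P\big(\hat f(x)\ne f^*(x)\big)\le C(t/M)^{2+\beta}+\frac1n+\frac{260}{\nu M^2}.$$

Let $\Omega$ be the event that Lemma 7 holds and that, for every cell $A$ at a level at least $r$ with $\nu_A\ge1/t$, the following counts are within a factor $2$ of their means:

- the number of sample-I points in $\tilde A$, whose mean is $\nu_A$;
- the numbers of sample-I and of sample-II points attached to $A$, each of mean $3^{-D}\nu_A$.

By Chernoff's bound, $\mathbb P(\Omega^c)\le1/n+Cr^{-D}e^{-c/t}\le2/n$.

Let $N$ range over the powers of two in $[1/t,\,4\ell/t^2]$, and $s$ over the levels greater than $r$. There are $O(\ell^3)$ such pairs. Define

$$\mathcal D_{N,s}=\Big\{A\text{ at level }r:\ N\le\nu_A<2N,\ \ |\eta_A-\eta_{A^s}|>K\sqrt{\lambda/N}\Big\},$$
$$F_{N,s}=\Omega\cap\big\{\hat\omega_s\le e^{-\lambda}/\sqrt N\big\}.$$

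The collection $\mathcal D_{N,s}$ is deterministic. We write $Q_X(\mathcal D_{N,s})$ for its total mass.

**Proposition 9.** *We have*

$$\mathbb E\,\mathcal E(\hat f)\le Ct^{1+\beta}+C\sum_{N,s}\sqrt{\ell/N}\;Q_X(\mathcal D_{N,s})\,\mathbb P(F_{N,s}).\tag{8}$$

*If $\lambda=\ell$, the sum may be omitted.*

**Proof.** Since $1/n\le Ct^{1+\beta}$, we may work on $\Omega$, which does not depend on sample III. Put $K'=\max(32K^2,256\tau/\alpha)$. Assign each $x$ to the first case that applies.

1. *$M\le4t$.* These points contribute at most $Ct^{1+\beta}$, by the noise condition.
2. *$\nu<2/t$ or $\nu M^2\le K'\lambda$.* Here $M\le K'\lambda/(\nu t)$. By Lemma 6 and (7), these points contribute at most $Ct^{1+\beta}$.
3. *$\nu M^2>64\ell$.* Lemma 8 applies with $s_1=r$.
4. *All other points.* There are none if $\lambda=\ell$.

In case 4 we have $2/t\le\nu\le4\ell/t^2$, so $N\le\nu<2N$ for some $N$ in our range. Let $s_1\ge r$ be the smallest level with $\hat\omega_{2s_1}>e^{-\lambda}/\sqrt N$. It exists because $\hat\omega_2=1$. The event $F_{N,s}$ holds for every $r<s\le s_1$.

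If $A_r(x)\in\mathcal D_{N,s}$ for one of these $s$, we charge $x$ to the sum in (8), using $M\le8\sqrt{\ell/N}$. Otherwise, for $r\le s\le s_1$,

$$|\eta_{A_s(x)}-\eta(x)|\le t+K\sqrt{2\lambda/\nu}\le M/2.$$

Moreover, by (7),

$$32\,\Lambda(\nu/2,\hat\omega_{2s_1})\le\frac{64\,\ell(\lambda+1)}{\log(1/t)}\le K'\lambda<\nu M^2.$$

So Lemma 8 applies again.

It remains to integrate $M$ times the bound of Lemma 8 over $\{M>4t\}$. Splitting into the shells $2^it<M\le2^{i+1}t$, the first term gives at most

$$C\sum_{i\ge2}t\,2^{-i(1+\beta)}(2^{i+1}t)^\beta\le Ct^{1+\beta}.$$

The second term gives at most $1/n$. The third gives at most $(C/t)\int dQ_X/\nu\le Ct^{1+\beta}$. ∎

**Proof (Theorem 2).** Consider a test $(r,s,N,k,h)$ with $N,s$ as above and $k\le\ell$. Its block size is positive for large $n$, because $N\ge1/t$.

On $\Omega$, every active cell has $\nu_A\le8N$. Every $A\in\mathcal D_{N,s}$ is active, provided that it contains one of the first $h$ target points when $h>0$.

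Such a cell is also served. Indeed, the points attached to distinct descendants of $A^s$ are distinct and lie in the envelope of $A^s$. So $A^s$ has at most $4\cdot3^D\nu_{A^s}/N$ active descendants. Together they need at most $3^{-D}\nu_{A^s}/2$ sample-II points, and on $\Omega$ that many are available.

*Part (i).* If $\kappa<\bar D/2$, take $\lambda=\ell$ and apply Proposition 9. In the other two cases, use the tests with $h=0$ and $k=2\lceil\ell/\lambda\rceil$, where $\lambda$ is chosen below. Then $me^{-\lambda k}\le1$, and

$$m\le C\bar m,\qquad\text{where }\bar m=\min(r^{-D},n/N).$$

If $\mathbb P(F_{N,s})>0$, Lemma 7(b) gives

$$|\mathcal D_{N,s}|\le C\ell\,\Gamma\,(8^k+4^{-k}\sqrt{\bar m}).$$

By Lemma 6 and (7), each cell of $\mathcal D_{N,s}$ satisfies

$$Q_X(A)\le Cr^{-\rho}N/n\le CNr^\kappa t^{2+\beta}.\tag{9}$$

We have $Nt^2\le4\ell$ and $nt^2\le C\ell r^{-\gamma-\alpha\beta}$, and hence $\bar mNt^2\le C\ell r^{-\bar D}$. The sum in (8) is therefore at most

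$$C\ell^5\,\Gamma\,\big(8^kr^\kappa+4^{-k}r^{\kappa-\bar D/2}\big)\,t^{1+\beta}.\tag{10}$$

If $\kappa=\bar D/2$, take $\lambda=\sqrt\ell$. Then $2\sqrt\ell\le k\le4\lambda$, so $\Gamma=1$, $8^k=n^{o(1)}$ and $\ell^54^{-k}\to0$.

If $\kappa>\bar D/2$, take $\lambda=a\log\ell$ with $a=2\tau/(\kappa-\bar D/2)$. Then $\Gamma\le\ell^{k/2}\le\ell\, n^{1/a}$ and $8^k=n^{o(1)}$, whereas $r^\kappa\le r^{\kappa-\bar D/2}=n^{-2/a+o(1)}$.

In both cases $k\le\ell$ for large $n$, and (10) is $o(t^{1+\beta})$. All the estimates are uniform on the stated compact sets of $\alpha$. With (7), this proves (i).

*Part (ii).* Take $\lambda=1$ and $k=2\lceil\sqrt\ell\rceil$, so that $\ell\,\Gamma\,8^k=n^{o(1)}$. Fix

$$0<\delta<\min(\kappa/\tau,\ \zeta-\alpha\beta/\tau),$$

and choose a power of two $h\asymp t^{-\beta}n^\delta$. Then $h\le\min(n,n_Q)$ for large $n$.

Let $m'$ be the number of cells of $\mathcal D_{N,s}$ that contain one of the first $h$ target points. By (9), each such cell has $hQ_X(A)\le C\ell n^\delta r^\kappa\le1$. Hence $\mathbb Em'\ge hQ_X(\mathcal D_{N,s})/2$.

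Let $\bar q=Q_X(\nu\le8N)$. Lemma 6 and (7) give $\bar q\le CNt^{2+\beta}$. Occupancy indicators of disjoint cells are negatively correlated, so $\operatorname{Var}m'\le\mathbb Em'\le h\bar q$.

Let $m''$ be the number of the first $h$ target points that lie in $\{\nu\le8N\}$. Then $\mathbb Em''=h\bar q$, and $m'\le m\le m''$ on $\Omega$. On $F_{N,s}$, Lemma 7(b) gives $m'\le m''e^{-k}+n^{o(1)}\sqrt{m''}$. Therefore

$$\mathbb P(F_{N,s})\,\mathbb Em'\le\mathbb E[m'\mathbb 1_{F_{N,s}}]+\sqrt{\operatorname{Var}m'}\le h\bar qe^{-k}+n^{o(1)}\sqrt{h\bar q}.$$

Each term of the sum in (8) is thus at most

$$2\sqrt{\ell/N}\,\Big(\bar qe^{-k}+n^{o(1)}\sqrt{\bar q/h}\Big)\le\big(C\ell e^{-2\sqrt\ell}+n^{-\delta/2+o(1)}\big)\,t^{1+\beta}.$$

There are $O(\ell^3)$ terms, so their sum is $o(t^{1+\beta})$. ∎

### 4.3 The Price of Adaptation.

**Proof (Theorem 3).** Write $n=n_P$ and $\varepsilon_n=\lambda(n)/n$.

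(a) By [7, Theorem 1], a dyadic tree whose level is chosen from the known parameters has expected excess risk at most $Cn^{-\theta(\alpha)}$ on a class containing $\mathcal T_\alpha$. The lower bound is Theorem 1 with $\mu=1$, since $\mathcal R_{\alpha'}\le\mathcal R_\alpha$.

(b) The upper bound is Theorem 2(i). For the lower bound, it suffices to consider learners with $\mathcal R_a(\hat f)\le\varepsilon_n^{\theta(a)}$ for all $a\in I$.

Fix $\alpha$ in the interior of $I$. The derivative $\theta'$ is positive. Apply Theorem 1 with $\xi=3/\min_I\theta'$ and $\mu=c'\lambda(n)$, where $c'\le c$ is small enough that $\alpha'\in I$. For large $n$,

$$e^\mu\mathcal R_{\alpha'}(\hat f)\le e^\mu\,\varepsilon_n^{3\mu/\log n}\,\varepsilon_n^{\theta(\alpha)}\le e^{-\mu}\varepsilon_n^{\theta(\alpha)}.$$

Since $\mu\to\infty$, it follows that $\mathcal R_\alpha(\hat f)\ge c''\varepsilon_n^{\theta(\alpha)}$ for a constant $c''>0$.

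(c) Suppose that the ratio tends to zero at every point of a subinterval. By Baire's theorem, there are $n_0$ and an open interval $I'$ such that, for $a$ in a dense subset of $I'$,

$$\mathcal R_a(\hat f_n)\le\varepsilon_n^{\theta(a)}\quad\text{for all }n\ge n_0.$$

The left side is non-increasing in $a$, and the right side is continuous. So the inequality holds throughout $I'$. The argument for (b), applied inside $I'$, gives a contradiction. ∎

## A Proofs of Auxiliary Lemmas.

### A.1 Lower Bounds.

**Proof (Lemma 4).** Let $u_i=\epsilon i/k$ for $0\le i\le k$, with $u_0=0$ if $k=0$. Let $w_i$ be the value at $1$ of the $i$-th Lagrange basis polynomial for these nodes. Then

$$\sum_i|w_i|\le\sum_i\frac{(k/\epsilon)^k}{i!\,(k-i)!}\le(2e/\epsilon)^k.$$

With $\delta_u$ the point mass at $u$, define

$$\pi_0=q\sum_i|w_i|\delta_{u_i}+\Big(1-q\sum_i|w_i|\Big)\delta_0,\qquad\pi_1=\pi_0+q\Big(\delta_1-\sum_iw_i\delta_{u_i}\Big).$$

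Both are probability measures, because $\sum_iw_i=1$. Also $\pi_0\{0\}\ge\frac12$, so $p_{\pi_0}\ge p_0/2$.

The interpolation error $e_j=1-\sum_iw_iu_i^j$ vanishes for $j\le k$. All divided differences of $x^j$ at nonnegative nodes are nonnegative. Newton's interpolation formula then shows that both the interpolant and the remainder are nonnegative at $1$. Hence $0\le e_j\le1$ for every $j$.

With $a=4t^2/(\frac14-t^2)\le32t^2$, direct calculation gives $\sum p_up_v/p_0=(1+auv)^N$. Taking $u=v=1$ proves the first bound. The second follows from

$$\sum\frac{p_{\pi_1}^2}{p_{\pi_0}}-1\le2\sum\frac{(p_{\pi_1}-p_{\pi_0})^2}{p_0}=2q^2\sum_j\binom Nja^je_j^2\le2q^2\chi.\qquad∎$$

**Proof (Lemma 5).** First consider two unconditioned trees started from a common node at depth $i$. Let $O_i$ be their overlap at depth $G$, and let $\Psi_i=\log\mathbb Ee^{\delta O_i}$. Then $\Psi_G=\delta$. At a branching step, $\Psi_i=2\Psi_{i+1}$. At any other step,

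$$\Psi_i=\log\frac{1+e^{\Psi_{i+1}}}2\le\frac{\Psi_{i+1}}2\Big(1+\frac{\Psi_{i+1}}4\Big).$$

The mean $\mathbb EO_i$ is doubled at steps of the first kind and halved at steps of the second. So

$$\mathbb EO_i=2^{2(\lfloor\sigma G\rfloor-\lfloor\sigma i\rfloor)-(G-i)}\le4\max\{1,2^{(2\sigma-1)G}\},$$

and $\delta\,\mathbb EO_i\le1/(2(G+1))$. Downward induction on $i$ gives

$$\Psi_i\le\delta\,\mathbb EO_i\Big(1+\frac1{4(G+1)}\Big)^{G-i}\le\frac1{G+1}.$$

Conditioning on a given node fixes the choices along its path, and leaves all other choices independent. The overlap then consists of that node, together with independent unconditioned overlaps below at most $G$ children branching off the path. Its log moment generating function at $\delta$ is at most $(G+1)/(G+1)=1$. ∎

### A.2 Adaptive Rates.

**Proof (Lemma 6).** Take a maximal $r/2$-separated subset of $\mathcal X_Q$. Assign each point of $\mathcal X$ at distance less than $r/2$ from this subset to a nearest member. The resulting sets form an $r/4$-grid.

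If $x$ lies in an element $E$, then $E\subset B(x,r)\subset\tilde A_r(x)$. So the integral is at most $n^{-1}\sum_EQ_X(E)/P_X(E)$, which gives the first bound.

For the second, we may assume that there is $x\in A\cap\mathcal X_Q$. Apply the transfer exponent, using $A\cap\mathcal X\subset B(x,r)\subset\tilde A$. ∎

**Proof (Lemma 7).** We begin with one pair of blocks. Let

$$Z=b^{-1/2}\big(\mathrm{Bin}(b,p)-\mathrm{Bin}(b,p')\big),$$

with independent binomials. Put $u=\sqrt b\,|p-p'|$ and $\psi=|\mathbb E\phi(Z)|$. We claim that

$$\min(u/32,\,1/4)\le\psi\le u/16,\qquad\mathbb E\phi(Z)^2\le\psi^2+1/512.\tag{11}$$

The second statement holds because $\operatorname{Var}Z\le\frac12$ and $\phi$ is $\frac1{16}$-Lipschitz.

For the first, assume that $p\ge p'$, and let $\Phi(p)=\mathbb E\phi(Z)$. By symmetry, $\Phi(p')=0$. Let $Z^-$ be defined like $Z$, but with $\mathrm{Bin}(b-1,p)$ as its first binomial. Then

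$$\Phi'(p)=b\,\mathbb E\big[\phi(Z^-+b^{-1/2})-\phi(Z^-)\big]\in[0,\sqrt b/16].$$

If $u\le8$, then $|\mathbb EZ^-|\le8$, and Chebyshev's inequality gives $\mathbb P(|Z^-|\le15)\ge\frac12$. In that range $\Phi'(p)\ge\sqrt b/32$. Integrating proves (11).

Now fix a test. Condition on the target features, on the level-$r$ attachments of sample I, and on the level-$s$ attachments of sample II. This determines all the blocks.

Given its location, a point is attached to $A$ with probability $3^{-D}\mathbb 1\{X_i\in\tilde A\}$. So after our conditioning the labels are independent, and a label attached to $A$ has mean $\eta_A$. The summands of $W$ use disjoint points, and are therefore independent.

Let $\psi_A$ be the value of $\psi$ for $(p,p')=(\eta_A,\eta_{A^s})$. Since $k$ is even, the conditional mean of $W$ is $\bar W=\sum_A\psi_A^k$. By (11),

$$\operatorname{Var}W\le\sum_A(\psi_A^2+1/512)^k\le2^k\bar W+16^{-2k}m.$$

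The summands lie in $[-1,1]$. By Bernstein's inequality, with probability at least $1-2n^{-2}$,

$$|W-\bar W|\le\sqrt{4\ell\operatorname{Var}W}+3\ell\le\bar W/2+\Delta.$$

By a union bound, this holds for all $O(\ell^7)$ tests with probability at least $1-1/n$. We work on that event.

(a) Both $\eta_A$ and $\eta_{A^s}$ are averages of $\eta$ within a set of diameter at most $3s$. So (11) gives

$$W-\Delta\le\tfrac32\bar W\le m\big(\sqrt b\,L(3s)^\alpha\big)^k.$$

Hence the test returns at most $L(3s)^\alpha$.

(b) By the definition of $\hat\omega_s$,

$$\bar W\le2(W+\Delta)\le4\Delta+2m(\sqrt b\,\hat\omega_s)^k.\tag{12}$$

Since $b\ge N/(16\cdot9^Dk)$, each cell counted in (b) has $u\ge16\sqrt{\lambda/k}$. By (11), it has

$$\psi_A\ge\psi_*=\tfrac14\min\{1,\sqrt{4\lambda/k}\}.$$

Note that $\psi_*^{-k}=4^k\Gamma$, and that

$$\sqrt b\,\hat\omega_s\le\frac{e^{-\lambda}}{8\sqrt k}\le\frac{e^{-\lambda}\psi_*}2.$$

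The number of such cells is at most $\bar W\psi_*^{-k}$, and (12) gives the stated bound. ∎

**Proof (Lemma 8).** By symmetry, assume that $\eta(x)>\frac12$.

*Levels $s<r$.* At these levels $\hat\omega_{2s}\le t$. Condition on the features of sample III. Order the points of $\tilde A_r(x)$ by the level at which they first enter the envelope. Each has $\eta(X_i)-\frac12\ge M/2$.

Suppose that the rule stops with $U_s<0$ at a level $s<r$ where $N\le N_s<2N$, for a power of two $N\ge2$. Then one of the first $2N$ partial sums of $Y_i-\eta(X_i)$ is at most

$$-\sqrt{N\Lambda(2N,t)}-NM/2.$$

By Hoeffding's maximal inequality, this has probability at most $\exp(-\Lambda(2N,t)-NM^2/4)$. Furthermore,

$$e^{-\Lambda(2N,t)}\le n^{-2}+(t\sqrt{2N})^{2+\beta}.$$

This is trivial if $t\sqrt{2N}\ge1$. Otherwise it follows from $2\ell/\log(2N)\ge\ell/\log(1/t)\ge2+\beta$. Summing over the powers of two $N\le n$, the probability of a wrong stop below level $r$ is at most

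$$\frac1n+(t/M)^{2+\beta}\sum_N(2NM^2)^{1+\beta/2}e^{-NM^2/4}\le\frac1n+C(t/M)^{2+\beta}.$$

*Levels $r\le s\le s_1$.* Here we do not condition on the features. Write $\nu_s=\nu_{A_s(x)}\ge\nu$, so that $\mathbb EU_s\ge\nu_sM/2$.

Consider the levels with $2^i\nu\le\nu_s<2^{i+1}\nu$. Their envelopes are nested. Symmetrization followed by Doob's $L^2$ inequality gives, for the maximum over these levels,

$$\mathbb E\max_s(U_s-\mathbb EU_s)^2\le4\cdot4\cdot\tfrac14\cdot2^{i+1}\nu=8\cdot2^i\nu.$$

Apply Markov's inequality and sum over $i\ge0$. Except with probability $256/(\nu M^2)$, we have $U_s\ge\nu_sM/4>0$ at all levels in $[r,s_1]$.

By Chebyshev's inequality, $\nu_{s_1}/2\le N_{s_1}\le2\nu_{s_1}$ except with probability $4/\nu$. On both events, $N_{s_1}\ge2$ and

$$U_{s_1}^2/N_{s_1}\ge\nu M^2/32>\Lambda(\nu/2,\hat\omega_{2s_1})\ge\Lambda(N_{s_1},\hat\omega_{2s_1}).$$

So the rule stops at level $s_1$ or earlier. Unless it made a wrong stop below level $r$, it returns $1$. Adding the failure probabilities proves the lemma. ∎
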